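# Two-layer Transformers must balance their brackets: bounded Dyck grammars without a minimal first layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Li, Liu and Risteski (2023) proved that a two-layer Transformer generating a bounded-depth Dyck language must make matched brackets cancel in its second attention layer. They assume that the first layer outputs only the type and depth of each bracket, and that the loss is exactly optimal at every length. We remove both assumptions. If the excess loss is below an explicit constant at infinitely many lengths, then the first layer is finite-state on all bracket types but at most one, and these types obey an exact balance condition in the second layer. The one exception can occur. We also determine exactly which first-layer attention scores appear in a solution. For finite-state first layers, we show that length $N$ and excess loss $\epsilon$ permit an imbalance of order $1/\min\{N,\sqrt{N\log(1/\epsilon)}\}$, and that this rate is sharp. The earlier bound covered only exponentially small $\epsilon$. Finally, we reduce the network in the sufficiency theorem from six layers of width $O(k^2D^2)$ to one hidden layer of width $3k$, for $k$ bracket types and depth $D$.

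## 1 Introduction

Bracket matching is a standard test of whether attention reveals the algorithm that a Transformer runs. The natural algorithm uses a stack, and trained models sometimes attend to the top of that stack (Ebrahimi et al., 2020). Wen et al. (2023) showed that they need not. In their setting, the task requires only that a matched pair of brackets contribute nothing to the attention output. This *balance condition* holds for many patterns, including uniform attention.

Their theorem concerns exactly optimal models with a *minimal first layer*, meaning one that reports the type and depth of the current bracket and nothing else. These restrictions are harmless when constructing solutions. They matter when asking what all solutions have in common, and they leave three questions open.

- **(Q1)** Is balance forced by the task, or by the assumed first layer?
- **(Q2)** Is it still forced if the model may err on a constant fraction of inputs?
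- **(Q3)** How much imbalance is possible at a given length and loss?

The pumping argument of Wen et al. does not answer them. With a general first layer, inserting brackets changes the query and all later keys. Heavily pumped strings are too rare to affect the average loss. Moreover, LayerNorm can magnify a signal that tends to zero, so passing to a limit may discard the very information the model uses.

**Our contributions.** We keep the architecture and data distribution of Wen et al. and prove the following.

- **Perfect balance for an arbitrary first layer, at constant loss** (Theorem 1). We give a necessary and sufficient condition on the first-layer scores. We show that the first layer is finite-state on all types but at most one, and that the second layer is exactly balanced on those types. The loss threshold does not depend on the length, the width or the weights.
- **Sufficiency with width $3k$** (Theorem 2). Every balanced second-layer pattern can be completed using one hidden layer whose width is within a factor of three of optimal.
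- **The sharp rate of approximate balance** (Theorem 3). The permitted imbalance ranges from $N^{-1/2}$ at constant excess loss to $N^{-1}$ at exponentially small excess loss.

### 1.1 Related Work

The closest results are Theorems 1 and 2 of Wen et al. (2023), which to our knowledge have remained the strongest balance conditions for this task. We take from them the balance condition, the comparison of two prefixes with different stack tops, and the use of opposite value vectors for matched brackets.

Hahn (2020) showed that a single token has vanishing influence on a Lipschitz soft-attention model. Yao et al. (2021) and Chiang and Cholak (2022) escape this obstruction through LayerNorm. Hahn and Rofin (2024) proved that highly sensitive Boolean functions require large LayerNorm amplification and have brittle solutions. Our Lemma 1(iii) is an instance of the same mechanism, from which we go on to derive exact equations on the weights. We also use the order invariance of attention without positional encodings, studied by Pérez et al. (2019).

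Hayakawa and Sato (2025) generate unbounded Dyck languages with three layers of width $O(\log k)$. They normalize inside the feed-forward block and approximate the target through a softmax head, so their widths are not comparable with Theorem 2. Izzo et al. (2025) bound the training length needed for length generalization. Sharma et al. (2026) find causally important stack-top attention in models with learned positional encodings, at bounded lengths. Our concern is instead the constraints that every solution must satisfy.

## 2 Setup and notation

**Dyck languages.** Fix $k\ge2$, $D\ge2$ and $q\in(0,1)$. Type $t\in[k]$ has an open token $t$ and a closed token $\bar t$. A *prefix* is an initial segment of a well-nested string of depth at most $D$. Its *stack* is its list of unmatched open brackets, and it is *complete* if the stack is empty. The *profile* $\mathbf c(w)\in\mathbb N^k$ counts the unmatched brackets of each type, and $m(w)\in\mathbb N^k$ counts the matched pairs of each type. The unit vectors of $\mathbb N^k$ are $e_1,\dots,e_k$, and $|\mathbf c|=\sum_t\mathbf c_t$. If $\sigma$ is a string of open brackets, $\bar\sigma$ is the string that closes it.

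The random sequence $W$ opens a bracket at depth $0$ and closes one at depth $D$. At other depths it opens with probability $q$ and otherwise closes. The types $t_1,t_2,\dots$ of its successive open brackets are i.i.d. uniform and independent of the depths. Put $m_n=e_{t_1}+\dots+e_{t_n}$, so that $m(W_{1:2n})=m_n$ whenever $W_{1:2n}$ is complete.

Each legal next token has probability at least $\kappa=\min\{q,1-q\}/k$. Depth zero can be reached from any even depth in exactly $2D$ steps, so

$$\mathbb P\big(W_{1:2n}\text{ is complete}\ \big|\ \text{depths up to time }\max\{0,2n-2D\}\big)\ge\kappa^{2D}.\tag{1}$$

**Training objective.** Let $\pi(w)$ be the true next-token distribution. The squared loss of a model $\mathcal T$ exceeds that of the best predictor by

$$\mathcal E_N=\frac1N\sum_{i=0}^{N-1}\mathbb E\,\|\mathcal T(W_{1:i})-\pi(W_{1:i})\|^2 .$$

We call $\mathcal T$ *optimal* if $\mathcal E_N=0$ for all $N$. We call it *accurate* if

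$$\mathcal E_N\le\epsilon_0:=\kappa^{3D+3}/4\qquad\text{for infinitely many }N.$$

**Transformer architecture.** The model has two single-head causal layers, a start token $\star$ at position $0$, and no positional encoding. Tokens are identified with their embeddings in $\mathbb R^M$. Given inputs $x_0,\dots,x_n$, layer $\ell$ outputs at position $n$ the vector

$$g_\ell\Big(\mathrm{LN}\Big(\sum_{i=0}^nu_\ell(x_i,x_n)\Big)+x_n\Big),\qquad u_\ell(x,y)=\exp\big(x^\top W_K^{(\ell)\top}W_Q^{(\ell)}y\big)\,\mathcal P W_V^{(\ell)}x .$$

Here $\mathcal P$ projects onto $\mathbf 1^\perp$, $\mathrm{LN}(v)=v/\|v\|$, and $\mathrm{LN}(0)=0$. This is the layer in Theorem 1 of Wen et al.; the softmax denominator cancels inside LN. We absorb the output head into $g_2$. As in their necessity proof, feed-forward maps are assumed continuous. They are otherwise arbitrary. The triangle inequality gives

$$\|\mathrm{LN}(v)-\mathrm{LN}(v')\|\le2\|v-v'\|/\|v\|\qquad(v\ne0).\tag{2}$$

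Let $h(w)$ be the first-layer output at the last position of $w$. It lies in a fixed compact set $\mathcal H$ and depends only on the last token and the token counts. The model computes

$$\mathcal T(w)=g_2\big(\mathrm{LN}(A(w))+h(w)\big),\qquad A(w)=\sum_{i=0}^{|w|}u_2\big(h(w_{1:i}),h(w)\big).$$

A *minimal first layer* is any map $h$ that depends only on the last token and the depth.

## 3 Theoretical Analyses

### 3.1 Balance Is Forced In Both Layers

The first-layer attention pattern is determined by the *score table* $\alpha(x',x)=x'^\top W_K^{(1)\top}W_Q^{(1)}x$, indexed by pairs of tokens.

**Definition 1 (Balanced table).** A score table is *balanced* if there are distinct types $j_0,t_0$ with the following property. For each $t\ne t_0$, the gap $\alpha(t,x)-\alpha(\bar t,x)$ is the same for all brackets $x\notin\{j_0,\bar j_0\}$.

**Definition 2 (Stationarity).** A bracket $x$ is *stationary* if, on prefixes $w$ ending in $x$, the vector $h(w)$ depends only on $\mathbf c(w)$. We then write it as $h(x,\mathbf c)$. A type is stationary if both of its tokens are. For a stationary type $t$ and $|\mathbf c|\le D-1$, the contribution of a matched pair to a query $y$ is

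$$S_{t,\mathbf c}(y)=u_2\big(h(t,\mathbf c+e_t),y\big)+u_2\big(h(\bar t,\mathbf c),y\big).$$

The second layer is needed when the first does not already identify the top of the stack.

**Definition 3 (Tests and hard queries).** Let $\sigma,\sigma'$ be strings of open brackets of the same length $d\in[D-1]$, with different last letters. The pair $z=\sigma j\bar j$, $z'=\sigma'j\bar j$ is a *test* if $h(pz)=h(pz')$ for every complete $p$. If $\bar j$ is also stationary, we call $y=h(z)$ a *hard query*.

Whenever $\sigma'$ is a reordering of $\sigma$, the pair is a test. So for stationary $\bar j$, the query $h(\bar j,\mathbf c)$ is hard as soon as $\mathbf c$ involves two types. For all other profiles, $\mathbf c$ itself determines the stack.

**Theorem 1 (Perfect balance without a minimal first layer).**

**(a)** *Let $D\ge3$. In every accurate two-layer Transformer, the first-layer score table is balanced, and all types but at most one are stationary. Conversely, every balanced table is the first-layer table of an optimal two-layer Transformer with ReLU feed-forward networks.*

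**(b)** *Let $D\ge2$. In every accurate two-layer Transformer,*

$$S_{t,\mathbf c}(y)=0$$

*for all stationary types $t$, all $|\mathbf c|\le D-1$ and all hard queries $y$. If also $\mathcal PW_V^{(2)}h(t,\mathbf c+e_t)\neq0$, then any two hard queries $y,y'$ satisfy*

$$\big(h(t,\mathbf c+e_t)-h(\bar t,\mathbf c)\big)^\top W_K^{(2)\top}W_Q^{(2)}(y-y')=0.\tag{3}$$

*Part (b) also holds if the first layer is replaced by an arbitrary minimal first layer.*

*Remark.* With a minimal first layer, every type is stationary and every closed bracket of positive depth gives a hard query. Equation (3) is then the balance condition of Wen et al. Thus part (b) contains their necessity theorem, with "optimal" weakened to "accurate".

*Remark.* The exceptional type cannot be removed. Appendix A.3 gives an optimal model in which one type is not stationary and none of its matched pairs cancel in the second layer.

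*Remark.* The necessity statements also cover cross-entropy. A final softmax can be absorbed into $g_2$, and Pinsker's inequality bounds $\mathcal E_N$ by twice the excess cross-entropy.

#### 3.1.1 Small Loss Requires A Small Attention Output

Fix a test $(z,z')$. A complete word $p$ *passes* if $\|\mathcal T(pz)-\mathcal T(pz')\|\ge\kappa$, and *fails* otherwise. An incomplete word does neither.

**Lemma 1.**

1. $\sum_{n:\,2n+D+2\le N}\mathbb P(W_{1:2n}\text{ fails})\le\kappa^{-D-3}N\mathcal E_N$.
2. *If $\mathcal T$ is accurate, then $\limsup_N\frac1N\sum_{n\le N}\mathbb P(W_{1:2n}\text{ passes})>0$.*
3. *There is a constant $K$ such that every passing $p$ satisfies $A(pz)\ne A(pz')$ and*
$$\|A(pz)\|\le K\|A(pz)-A(pz')\|.$$
*If $g_2$ is $\gamma$-Lipschitz, one can take $K=2\gamma/\kappa$.*

*Proof.* (i) The targets $\pi(pz)$ and $\pi(pz')$ are at distance $\sqrt2(1-q)\ge2\sqrt2\kappa$. If $p$ fails, the two squared errors therefore sum to at least $\kappa^2$. Each suffix follows $p$ with probability at least $\kappa^{D+1}$. Now sum over $p$ and $n$.

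(ii) There are $N/2-O(D)$ indices in (i). When $\mathcal E_N\le\epsilon_0$, equation (1) and part (i) show that their passing probabilities sum to at least $\kappa^{2D}N/4-O(D)$.

(iii) The two inputs to $g_2$ share the residual term $h(pz)$ and lie in a fixed compact set. By uniform continuity, passing forces $\|\mathrm{LN}(A(pz))-\mathrm{LN}(A(pz'))\|\ge\eta$ for a fixed $\eta>0$. In the Lipschitz case, $\eta=\kappa/\gamma$ works. Apply (2). ∎

Next we describe the first layer on long inputs. At a prefix $w$ ending in $x$, its LayerNorm input is

$$u_1(\star,x)+\sum_t\mathbf c_t(w)\,u_1(t,x)+B_x\,m(w),\tag{4}$$

where the matrix $B_x$ has columns $u_1(t,x)+u_1(\bar t,x)$. We say that $x$ *drifts* if $B_x\ne0$, and that a type drifts if one of its tokens does. A bracket that does not drift is stationary. Put

$$\beta(m)=\min_{x\text{ drifts}}\|B_xm\|.$$

If nothing drifts, or if $h$ is given abstractly as a minimal first layer, put $\beta\equiv\infty$. Limits as $\beta\to\infty$ then mean equalities.

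**Lemma 2.**

1. *Let $v,v'$ be prefixes ending in the same bracket $x$. If $x$ drifts or $\mathbf c(v)=\mathbf c(v')$, then $h(pv)-h(pv')\to0$ as $\beta(m(p))\to\infty$ over complete words $p$.*
2. $\mathbb P(\beta(m_n)<n^{1/4})\to0$.

*Proof.* (i) If $x$ drifts, both LayerNorm inputs equal $B_xm(p)+O(1)$. Apply (2) and the uniform continuity of $g_1$ on compact sets. In the remaining case the outputs are equal.

(ii) If $x$ drifts, some coordinate of $B_xm_n$ is a sum of $n$ bounded i.i.d. variables that are not identically zero. Use the law of large numbers if their mean is nonzero, and the central limit theorem otherwise. ∎

We record the second-layer contribution of a prefix $v$ as a function of the query:

$$F_m[v](y)=\sum_{i=1}^{|v|}u_2\big(h(pv_{1:i}),y\big),\qquad p\text{ complete},\ m(p)=m.$$

This does not depend on the choice of $p$, and it is an entire function of $y\in\mathbb C^M$. For complete $v$,

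$$F_m[vv']=F_m[v]+F_{m+m(v)}[v'].\tag{5}$$

Convergence of such functions will mean uniform convergence on bounded subsets of $\mathbb C^M$.

#### 3.1.2 The First Layer Must Count

Call type $a$ *visible* if $\mathcal PW_V^{(1)}a\ne0$. Say that type $b$ *sees* $a$ if $b$ does not drift and $a$ is visible.

**Proposition 1.** *If $D\ge3$ and $\mathcal T$ is accurate, then of any two distinct types, one sees the other.*

The proof replaces pumping by reordering, which leaves the query unchanged. We show that reorderings irrelevant to the prediction must have a small effect compared with a swap that changes the top of the stack. If neither type sees the other, that swap is itself a limit of irrelevant reorderings, and this gives a contradiction.

Fix $a\ne b$ and the test $z=ab\,a\bar a$, $z'=ba\,a\bar a$. For complete $p$ with $m(p)=m$, define

$$y(m)=h(pz),\qquad\Delta_m=F_m[ab]-F_m[ba],\qquad\delta(m)=\|\Delta_m(y(m))\|.$$

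The last two positions of $pz$ and $pz'$ have the same first-layer outputs. Hence $A(pz)-A(pz')=\Delta_m(y(m))$, and Lemma 1 gives

$$p\text{ passes}\quad\Longrightarrow\quad\delta(m)>0\ \text{ and }\ \|A(pz)\|\le K\delta(m).\tag{6}$$

Let $U$ be the finite set of complete words with exactly two pairs of each type. A *rearrangement at $m$* is a function $F_m[v]-F_m[v']$ with $v,v'\in U$. Appending a common suffix and using (5) shows that this covers all complete $v,v'$ with $m(v)=m(v')\le(2,\dots,2)$.

An index $s\in\{0,\dots,n\}$ is *loud at time $n$* if some rearrangement $f$ at $m_s$ has $\|f(y(m_n))\|>\delta(m_n)/4$. The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 3 (Few loud indices).**

$$\lim_{R\to\infty}\ \sup_n\ \mathbb P\big(W_{1:2n}\text{ passes and more than }R\text{ indices are loud at time }n\big)=0.$$

The signal $\delta(m_n)$ may tend to zero, so an error of size $o(1)$ is not automatically negligible. Analyticity lets us turn absolute errors into relative ones.

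**Lemma 4 (Relative errors).** *Let $\mathbb B\subset\mathbb C^M$ be an open ball centered at $y_\infty$. Let $y_n\in\mathbb B$ tend to $y_\infty$, and let $\delta_n>0$. In the Banach space of bounded holomorphic maps $\mathbb B\to\mathbb C^M$, the subspace*

$$J=\{f:\ \sup_n\|f(y_n)\|/\delta_n<\infty\}$$

*is closed. Moreover, there is a constant $C$ such that $\|f(y_n)\|\le C\delta_n\|f\|_\infty$ for all $f\in J$ and all $n$.*

*Proof of Proposition 1.* Suppose that neither of $a,b$ sees the other.

*Step 1: increments of the signal.* For every type $t$,

$$\Delta_m-\Delta_{m+e_t}=\big(F_m[ab\,t\bar t\,\bar b\bar a]-F_m[ba\,t\bar t\,\bar a\bar b]\big)-\big(F_m[t\bar t\,ab\,\bar b\bar a]-F_m[t\bar t\,ba\,\bar a\bar b]\big).\tag{7}$$

Indeed, within each parenthesis the contributions of $t\bar t$ cancel. The blocks $ab$ and $ba$ give $\Delta_m$ in the first parenthesis and $\Delta_{m+e_t}$ in the second. All four words have the same counts after four tokens, so the last two positions contribute equally to both parentheses. Thus $\Delta_m-\Delta_{m+e_t}$ is a difference of two rearrangements at $m$.

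*Step 2: the signal itself.* We claim that there is a difference $G_m$ of two rearrangements at $m$ such that

$$\Delta_m-G_m\to0\qquad\text{as }\beta(m)\to\infty.\tag{8}$$

Write $\Delta_m=\Gamma_m^{ab}-\Gamma_m^{ba}$, where $\Gamma_m^{ab}=u_2(h(pab),\cdot)-u_2(h(pb),\cdot)$. Since $b$ does not see $a$, one of three cases holds.

- If $a$ is not visible, then $h(pab)=h(pb)$ by (4), so $\Gamma^{ab}_m=0$.
- If the open token $b$ drifts, then $\Gamma^{ab}_m\to0$ by Lemma 2.
- If $\bar b$ drifts, then Lemma 2 shows that each of
$$h(pab\bar b)-h(pa\bar ab\bar b),\qquad h(pab\bar b\bar a)-h(pa\bar a),\qquad h(pa\bar ab)-h(pb)$$
tends to zero. Hence $\Gamma_m^{ab}=F_m[ab\bar b\bar a]-F_m[a\bar ab\bar b]+o(1)$.

In every case $\Gamma^{ab}_m$ is a rearrangement, possibly zero, plus $o(1)$. The same holds for $\Gamma_m^{ba}$, which proves (8).

*Step 3: choosing one input sequence.* Let $\mathcal G_n$ be the event that $W_{1:2n}$ passes, at most $R$ indices are loud at time $n$, and $\beta(m_n)\ge n^{1/4}$. By Lemmas 1(ii), 2(ii) and 3, some $R$ gives $\limsup_n\mathbb P(\mathcal G_n)>0$. By the reverse Fatou lemma, some realization of $W$ lies in $\mathcal G_n$ for all $n$ in an infinite set $\mathcal N$.

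Fix this realization. For $n\in\mathcal N$, write $y_n=y(m_n)$ and $\delta_n=\delta(m_n)>0$. By compactness of $\mathcal H$ and a diagonal argument, we can shrink $\mathcal N$ so that along it:

- $y_n\to y_\infty$, and all $y_n$ lie in the open unit ball $\mathbb B$ around $y_\infty$;
- the four first-layer outputs defining $\Delta_{m_n}$ converge, so that $\Delta_{m_n}\to\Delta_\infty$;
- each fixed index $s$ is either loud at all large times or loud at no large time.

At most $R$ indices are of the first kind. So there is $s_0$ such that every $s\ge s_0$ is of the second kind.

*Step 4: the contradiction.* Take $J$ and $C$ from Lemma 4. Then

$$\Lambda(f)=\limsup_{n\in\mathcal N}\|f(y_n)\|/\delta_n$$

is a continuous seminorm on $J$. For $s\ge s_0$, every rearrangement $f$ at $m_s$ lies in $J$ and has $\Lambda(f)\le1/4$. Hence $G_{m_n}\in J$ and $\Lambda(G_{m_n})\le1/2$ for $n\ge s_0$. By (8), $G_{m_n}\to\Delta_\infty$ along $\mathcal N$. Therefore

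$$\Delta_\infty\in J,\qquad\Lambda(\Delta_\infty)\le1/2 .$$

Summing (7) along the path $m_n,m_{n+1},\dots,m_{n'}$ shows that $\Delta_{m_n}-\Delta_{m_{n'}}\in J$ whenever $s_0\le n\le n'$. Since $J$ is closed, $\Delta_{m_n}-\Delta_\infty\in J$. Lemma 4 now gives, for large $n\in\mathcal N$,

$$1=\frac{\|\Delta_{m_n}(y_n)\|}{\delta_n}\le\frac{\|\Delta_\infty(y_n)\|}{\delta_n}+C\|\Delta_{m_n}-\Delta_\infty\|_\infty .$$

The right side has upper limit at most $1/2$, a contradiction. ∎

*Proof of necessity in Theorem 1(a).* By Proposition 1, at most one type drifts, at most one type is invisible, and no type does both. Choose $j_0\ne t_0$ so that no type other than $j_0$ drifts and every type other than $t_0$ is visible. All types other than $j_0$ are then stationary.

For $t\ne t_0$ and a bracket $x\notin\{j_0,\bar j_0\}$, we have $u_1(t,x)=-u_1(\bar t,x)\ne0$. Taking norms gives

$$\alpha(t,x)-\alpha(\bar t,x)=\log\big(\|\mathcal PW_V^{(1)}\bar t\,\|\big/\|\mathcal PW_V^{(1)}t\|\big),$$

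which does not depend on $x$. ∎

The converse is proved in Appendix A.3.

#### 3.1.3 The Second Layer Must Cancel

*Proof of Theorem 1(b).* Let $y$ be the hard query of a test $(z,z')$. The difference $A(pz)-A(pz')$ consists of at most $2(D+1)$ bounded terms. By Lemma 1(iii), there is therefore a constant $C_1$ with $\|F_0[p](y)\|\le C_1$ for every passing $p$.

Cut $W$ at its returns to depth zero into i.i.d. excursions $\omega_1,\omega_2,\dots$. Put

$$p_i=\omega_1\cdots\omega_i,\qquad \mu_i=\mathbb P\big(\|F_0[p_i](y)\|\le C_1\big).$$

Every complete prefix of $W$ of length at most $2N$ is among $p_0,\dots,p_N$. So by Lemma 1(ii), the Cesàro means of $(\mu_i)$ do not tend to zero. We show that they would tend to zero if $\|S_{t,\mathbf c}(y)\|=3\theta>0$.

Let $\sigma$ be a string of open brackets with profile $\mathbf c$. By Lemma 2(i), as $\beta(m)\to\infty$,

$$F_m[\sigma t\bar t\bar\sigma](y)-F_m[\sigma\bar\sigma](y)\to S_{t,\mathbf c}(y).$$

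For large $\beta(m)$, one of these two words, say $\omega^*(m)$, thus has $\|F_m[\omega^*(m)](y)\|\ge\theta$. This word is nonempty, so it is an excursion, and it has probability at least $\kappa^{2D}$.

Fix $r>0$, and let $\nu$ be an independent Poisson variable of mean $r$. Write $m=m(p_i)$. The length of $p_i$ is at least $2i$ and is independent of the types, so $\beta(m)\to\infty$ in probability as $i\to\infty$. The tuple $(\nu,\omega_{i+1},\dots,\omega_{i+\nu})$ is independent of $p_i$, and its law does not depend on $i$. Hence (5) and Lemma 2(i) give

$$F_0[p_{i+\nu}](y)=F_0[p_i](y)+\sum_{l=1}^{\nu}F_m[\omega_{i+l}](y)+\text{error},\tag{9}$$

where the error tends to zero in probability.

Condition on $p_i$, with $\beta(m)$ large. The number of occurrences of $\omega^*(m)$ in the sum is Poisson with mean at least $r\kappa^{2D}$, and it is independent of the total of the other terms. Given that total, at most $2(C_1+1)/\theta+1$ values of this number put the main part of (9) in the ball of radius $C_1+1$. Each value has probability $O(r^{-1/2})$. Thus

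$$\limsup_i\mathbb E\,\mu_{i+\nu}\le C_2\,r^{-1/2},$$

with $C_2$ independent of $r$. The averages of $\mu_i$ and of $\mathbb E\,\mu_{i+\nu}$ over $N$ consecutive indices differ by at most $r/N$. Since $r$ is arbitrary, the Cesàro means of $(\mu_i)$ tend to zero, a contradiction.

So $S_{t,\mathbf c}(y)=0$. Taking norms, as in part (a), shows that the score gap between the open and closed bracket does not depend on $y$. This is (3). ∎

### 3.2 Balanced Attention Needs Only One Narrow Hidden Layer

Wen et al. complete a balanced second layer using a six-layer network of width $O(k^2D^2)$. Their proof uses joint linear independence of the first-layer outputs. Under that hypothesis, a much smaller network suffices.

**Theorem 2 (Sufficiency with width $3k$).** *Fix a minimal first layer whose $2kD+1$ outputs are linearly independent. Fix $W_K^{(2)},W_Q^{(2)}$ satisfying (3) for all $t,\mathbf c$ and all hard $y,y'$. Then the model is optimal for some $W_V^{(2)}$ of rank at most two and some ReLU network $g_2$ with one hidden layer of $3k$ units. No optimal model has an output that is an affine function of fewer than $k$ hidden units.*

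The values grow geometrically with depth, so that LayerNorm itself selects the top of the stack. The proof is in Appendix A.4.

### 3.3 The Sharp Rate Of Approximate Balance At Finite Length

We now answer (Q3), where the loss is controlled at only one length. Put

$$\rho(N,\epsilon)=\min\big\{N,\sqrt{N\log(1/\epsilon)}\big\}.$$

For a test $(z,z')$, let $\delta=\|A(z)-A(z')\|$ be the size of the signal that separates its two stacks.

**Theorem 3 (Sharp approximate balance).** *There are positive constants $C,N_1,\epsilon_1,\gamma_0$, depending only on $k,D,q$, such that the following hold for $N\ge N_1$ and $0<\epsilon\le\epsilon_1$.*

**(a)** *Suppose that every type is stationary (for example, the first layer is minimal), $g_2$ is $\gamma$-Lipschitz, and $\mathcal E_N\le\epsilon$. Then for every test, with hard query $y$, and all $t,\mathbf c$,*

$$\|S_{t,\mathbf c}(y)\|\le\frac{C\gamma\,\delta}{\rho(N,\epsilon)}.$$

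**(b)** *For each $\gamma\in[\gamma_0,\sqrt N]$, some model with a minimal first layer meets these hypotheses and satisfies, for every test,*

$$\|S_{1,0}(y)\|\ge\frac{\gamma\,\delta}{C\rho(N,\epsilon)}>0 .$$

Theorem 2 of Wen et al. assumes an excess loss of at most a small multiple of $(q(1-q)/k^2)^N$. It concludes that $\|S\|=O(P/N)$, where $P=\max\{\|A(z)\|,\|A(z')\|\}$ for a particular test. Since $\delta\le2P$, part (a) recovers this rate and extends it to constant loss. Part (b) shows that the rate $1/N$ fails unless the excess loss is exponentially small. The proof is in Appendix A.5.

## 4 Conclusion

In this architecture, a small constant excess loss at arbitrarily large lengths forces exact cancellation in both layers, apart from one possible bracket type. A finite-state first layer, previously assumed, is thus a consequence of the task up to that exception. Uniform attention satisfies every score condition we found, so the warning of Wen et al. about reading algorithms from attention patterns stands.

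Our results concern two single-head layers with exact normalization and no positional encoding. We have not treated more heads or layers, and we have not optimized $\epsilon_0$, which is exponentially small in $D$. A version of Theorem 3 for non-stationary first layers also remains open.

## References

- M. F. Atiyah and I. G. Macdonald. *Introduction to Commutative Algebra*. Addison-Wesley, 1969.
- D. Chiang and P. Cholak. Overcoming a theoretical limitation of self-attention. *ACL*, 2022.
- J. Ebrahimi, D. Gelda and W. Zhang. How can self-attention networks recognize Dyck-n languages? *Findings of EMNLP*, 2020.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.
- M. Hahn and M. Rofin. Why are sensitive functions hard for Transformers? arXiv:2402.09963, 2024.
- D. Hayakawa and I. Sato. Theoretical analysis of hierarchical language recognition and generation by Transformers without positional encoding. *ACL*, 2025. arXiv:2410.12413.
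- L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
- Z. Izzo, E. Nichani and J. D. Lee. Quantitative bounds for length generalization in Transformers. arXiv:2510.27015, 2025.
- J. Pérez, J. Marinković and P. Barceló. On the Turing completeness of modern neural network architectures. arXiv:1901.03429, 2019.
- B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.* 6, 1961.
- A. Sharma, C. Dawes and S. Raval. Dissociating decodability and causal use in bracket-sequence Transformers. arXiv:2604.22128, 2026.
- K. Wen, Y. Li, B. Liu and A. Risteski. Transformers are uninterpretable with myopic methods: a case study with bounded Dyck grammars. *NeurIPS*, 2023. arXiv:2312.01429.
- S. Yao, B. Peng, C. Papadimitriou and K. Narasimhan. Self-attention networks can process bounded hierarchical languages. *ACL*, 2021.

## A Omitted Proofs in Section 3

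Throughout, $\mathrm{clip}(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$.

### A.1 Proof of Lemma 3

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Write $Q(\xi,\lambda)=\sup_x\mathbb P(x\le\xi\le x+\lambda)$. There is an absolute constant $C_0$ such that, for independent real variables $\xi_i$ and $0<\lambda\le\lambda'$,

$$Q\Big(\sum_i\xi_i,\lambda'\Big)\le C_0\frac{\lambda'}{\lambda}\Big(\sum_i\big(1-Q(\xi_i,\lambda)\big)\Big)^{-1/2}.\tag{10}$$

**Regular indices.** Fix $n$. Call $s\le n$ *regular* if every coordinate of $m_n-m_s$ is at least $\max\{2,(n-s)/(2k)\}$. When $n-s\ge4k$, Hoeffding's inequality shows that $s$ is irregular with probability at most $k\exp(-(n-s)/(2k^2))$. The expected number of irregular indices is therefore at most a constant $C_k$. Outside an event of probability $2C_k/R$, at most $R/2$ indices are irregular.

Let $L=2k+D$. If more than $R$ indices are loud and at most $R/2$ are irregular, then some residue class modulo $L$ contains at least $R'=\lceil R/(2L)\rceil$ loud regular indices. We fix a class now and take a union bound at the end.

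**Many loud indices can be resampled.** Call an index $s\le n-2k$ in the class *free* if $W_{1:2s}$ is complete and its *window* $W_{2s+1:2s+4k}$ belongs to $U$. Equivalently, the depth is zero at times $2s$ and $2s+4k$, and $m_{s+2k}-m_s=(2,\dots,2)$.

Let $\mathcal F_s$ be generated by $m_n$, the types $t_1,\dots,t_s$, and the depths up to time $\max\{0,2s-2D\}$. Whether $s$ is loud and regular is determined by $\mathcal F_s$. So is the freeness of every earlier index in the class.

Given $\mathcal F_s$, the types $t_{s+1},\dots,t_n$ form a uniformly random ordering of the multiset $m_n-m_s$, independent of the depths. If $s$ is regular, this ordering begins $1,1,\dots,k,k$ with probability at least $(4k)^{-2k}$. Two applications of (1) then show that $s$ is free with conditional probability at least $\theta=(4k)^{-2k}\kappa^{4D}$. Examining the loud regular indices in order gives

$$\mathbb P(\text{at least }R'\text{ loud regular indices, but fewer than }r\text{ loud free ones})\le\mathbb P(\mathrm{Bin}(R',\theta)<r).$$

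**Resampling.** Suppose that $W_{1:2n}$ is complete. Condition on the set of free indices and on all tokens of $W_{1:2n}$ outside their windows. The windows in the class are disjoint. Replacing the content of a free window by another word of $U$ changes neither the stack nor the token counts outside that window. It therefore preserves the set of free indices, their loudness, $m_n$, and all first-layer outputs outside the window.

By the Markov property, the contents $v_s$ are conditionally independent. Each takes every value in $U$ with probability at least $\kappa^{4k}$, and

$$A(W_{1:2n}z)=\text{a fixed vector}+\sum_{s\text{ free}}F_{m_s}[v_s]\big(y(m_n)\big).$$

Put $\delta=\delta(m_n)$. If $\delta=0$, passing is impossible by (6). Otherwise, suppose that at least $r$ free indices are loud. Then there is one coordinate in which at least $r/M$ summands take two values more than $\lambda=\delta/(4\sqrt M)$ apart. Each such summand has $1-Q(\cdot,\lambda)\ge\kappa^{4k}$.

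By (6), passing confines this coordinate of the sum to an interval of length $\lambda'=2\max\{K,1\}\delta$. By (10), the conditional probability of passing is at most $C/\sqrt r$, with $C$ independent of $n$, $r$ and the conditioning.

Altogether, the probability in the lemma is at most

$$2C_k/R+L\big(\mathbb P(\mathrm{Bin}(R',\theta)<r)+C/\sqrt r\big).$$

Let $R\to\infty$ and then $r\to\infty$. ∎

### A.2 Proof of Lemma 4

The closedness argument is the classical one for ideals of holomorphic germs. The ring $\mathcal O$ of holomorphic germs at $y_\infty$ is a Noetherian local ring (Hörmander, 1990, Chapter 6). Let $\mathfrak m$ be its maximal ideal. Krull's intersection theorem states that $I=\bigcap_r(I+\mathfrak m^r)$ for every ideal $I$ of such a ring (Atiyah and Macdonald, 1969, Chapter 10).

Let $I$ consist of the germs $f$ with $|f(y_n)|=O(\delta_n)$ as $n\to\infty$. It is an ideal because every germ is bounded near $y_\infty$. A map lies in $J$ exactly when the germs of all its coordinates lie in $I$.

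The space $\mathcal O/\mathfrak m^r$ is finite-dimensional. So membership in $I+\mathfrak m^r$ is a system of linear equations in the Taylor coefficients of order less than $r$. These coefficients are continuous in the supremum norm by Cauchy's estimates. Thus $J$ is an intersection of closed subspaces, and is a Banach space.

The bounded operators $f\mapsto f(y_n)/\delta_n$ are pointwise bounded on $J$. The uniform boundedness principle supplies $C$. ∎

### A.3 Proof of sufficiency in Theorem 1(a)

A function that is constant on each of finitely many disjoint compact sets is computed exactly on those sets by a ReLU network. To see this, approximate the indicator of each set to within $1/3$ on their union, and apply $x\mapsto\mathrm{clip}(3x-1)$.

Let $\alpha$ be balanced, with exceptional types $j_0,t_0$ and gaps $a_t$ for $t\ne t_0$. Take $M$ large. Choose the token embeddings, and all vectors named $b$ or $f$ below, to be orthonormal in $\mathbf 1^\perp$. The matrices $W_K^{(1)}=I$ and $W_Q^{(1)}=\sum_{x',x}\alpha(x',x)\,x'x^\top$ realize the table.

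**First layer.** Give $\star$ the value $b_0$, and give both tokens of type $t_0$ the value zero. For $t\ne t_0$, give $t$ the value $b_t$ and $\bar t$ the value $-e^{a_t}b_t$. For a bracket $x$ not of type $j_0$, the vector (4) equals

$$e^{\alpha(\star,x)}b_0+\sum_{t\ne t_0}\mathbf c_t\,e^{\alpha(t,x)}b_t .$$

Given $x$, its normalization determines $(\mathbf c_t)_{t\ne t_0}$ through ratios to the $b_0$ coordinate.

Define the *level* of an open bracket as the number of brackets not of type $t_0$ beneath it on the stack. A closed bracket has the level of its partner. The level is determined by $x$ and $(\mathbf c_t)_{t\ne t_0}$, and the residual term identifies $x$. We can therefore choose $g_1$ to output $f_{x,l}$ on a bracket $x$ of level $l$ whose type is not $j_0$, and a constant vector $f_x$ on each $x\in\{\star,j_0,\bar j_0\}$.

**Second layer.** Use uniform attention and the values

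$$f_\star\mapsto b_0,\qquad f_{j_0}\mapsto b_*,\qquad f_{\bar j_0}\mapsto-b_*,\qquad f_{t,l}\mapsto b_{t,l},\qquad f_{\bar t,l}\mapsto-b_{t,l}.$$

Matched pairs cancel, so $A(w)=b_0+n_*b_*+\sum_{t\ne j_0,\,l}n_{t,l}b_{t,l}$. Here $n_*$ counts the unmatched brackets of type $j_0$, and $n_{t,l}$ counts those of type $t$ and level $l$.

These counts determine the stack. The brackets not of type $t_0$ occupy consecutive levels starting from $0$, one per level, and their total number is known. Any such level not claimed by a type outside $\{j_0,t_0\}$ belongs to $j_0$. The numbers $n_{t_0,l}$ say how many brackets of type $t_0$ lie in each gap.

Thus $\mathrm{LN}(A(w))$ takes finitely many values and determines the stack. Choose $g_2$ to output $\pi(w)$. ∎

**The exceptional type can occur.** Take the table that is zero except that $\alpha(t,x)=\log2$ when $t$ is open and $x$ has type $j_0$. Run the construction with $a_t=0$ for all types and no type $t_0$. At a bracket of type $j_0$ in position $n$, the vector (4) is $b_0+\sum_t(2\mathbf c_t+m(w)_t)b_t$. The $b_0$ coordinate $\zeta$ of its normalization satisfies $0<\zeta\le2\sqrt k/n$.

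Let a continuous $g_1$ output $f_x+\zeta^2f'$ on these brackets, and give $f'$ the second-layer value $b'$. Then $A(w)$ gains a term $Zb'$ with $0\le Z\le4k\sum_nn^{-2}$. The inputs to $g_2$ for different stacks still lie in disjoint compact sets, so the model can be made optimal. Type $j_0$ is not stationary, and each of its matched pairs contributes a positive multiple of $b'$.

### A.4 Proof of Theorem 2

Write $h_{x,d}$ for the first-layer output on token $x$ when the depth after reading it is $d$. The hard queries are the $k(D-1)$ vectors $h_{\bar j,d}$ with $d\ge1$. Every other output determines $\pi(w)$, and we call it *easy*. The distribution $\pi(w)$ is an affine function of its $k$ closing probabilities, so it suffices to compute these.

By independence, there are linear functionals $\phi_0,\dots,\phi_k$ with the following values. They all vanish on hard queries. On an easy output, $\phi_0$ equals $1$ and $\phi_t$ equals the probability of $\bar t$.

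Their common kernel inside $\mathbf 1^\perp$ has dimension at least $2kD-k-1\ge k(D-1)+2$. It therefore contains a plane $H$ that meets the span of the hard queries only at $0$. Let $\Pi$ be a linear projection onto $H$ that kills the hard queries. Choose distinct unit vectors $b_1,\dots,b_k\in H$, and define $\eta>0$ by $\max_{s\ne t}\langle b_s,b_t\rangle=1-3\eta$.

By (3), the score gap $a_{t,d}$ between $h_{t,d}$ and $h_{\bar t,d-1}$ is the same for all hard queries. For $B>1$, define $W_V^{(2)}$, with range in $H$, by

$$h_{t,d}\mapsto B^db_t,\qquad h_{\bar t,d-1}\mapsto-e^{a_{t,d}}B^db_t,\qquad h(\emptyset)\mapsto0 .$$

At a hard query, matched pairs cancel. If the stack is $j_1,\dots,j_d$, then $A(w)=\sum_{i\le d}\lambda_iB^ib_{j_i}$, where the weights $\lambda_i$ come from a fixed finite set of positive numbers. For large $B$, we thus have $\|\mathrm{LN}(A(w))-b_{j_d}\|\le\eta$ for all such $w$.

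On input $x=\mathrm{LN}(A(w))+h(w)$, assign to $\bar t$ the probability

$$\mathrm{ReLU}(\phi_t(x))+(1-q)\,\mathrm{clip}\Big(\frac{\langle b_t,\Pi x\rangle-1+2\eta}{\eta}-B'\phi_0(x)\Big).$$

At a hard query the first term vanishes, and the clip equals $1$ for $t=j_d$ and $0$ otherwise. At an easy output the first term is the correct probability, and a large enough $B'$ makes the clip vanish. This uses $3k$ units.

For the lower bound, consider the target at depth $0$ and the $k$ targets at depth $D$. They are affinely independent, so they cannot all lie in an affine image of $\mathbb R^{k-1}$. ∎

### A.5 Proof of Theorem 3

Constants $c,C>0$ depend only on $k,D,q$ and may change from line to line.

**Upper bound.** Let $K=2\gamma/\kappa$, and abbreviate $S_{t,\mathbf c}=S_{t,\mathbf c}(y)$. For complete $p$, stationarity gives $A(pz)=A(z)+X(p)$ and $A(pz')=A(z')+X(p)$. Here $X(p)$ is the sum of $S_{t,\mathbf c}$ over the matched pairs of $p$, with $\mathbf c$ the profile beneath the pair. By Lemma 1(iii),

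$$p\text{ passes}\quad\Longrightarrow\quad\|A(z)+X(p)\|\le K\delta.\tag{11}$$

By Lemma 1(i), there are $n_1\in[N/10,N/5]$ and $n_2\in[3N/10,2N/5]$ with

$$\mathbb P(W_{1:2n_i}\text{ fails})\le C\epsilon,\qquad i=1,2.\tag{12}$$

We first show that all the $S_{t,\mathbf c}$ are close to one another. Fix $(t,\mathbf c)\ne(1,0)$ and a string $\sigma$ of open brackets with profile $\mathbf c$. The distinct complete words $v=\sigma t\bar t\bar\sigma$ and $v'=\sigma\bar\sigma1\bar1$ have the same length $2l\le2D$, and

$$X(v)-X(v')=S_{t,\mathbf c}-S_{1,0}=:V.$$

Cut $W_{1:2n_1}$ into $\lfloor n_1/l\rfloor$ windows of length $2l$ and a remainder. Call a window *free* if it starts at depth zero and contains $v$ or $v'$. By (1), each window has probability at least $\kappa^{6D}$ of being free while $W_{1:2n_1}$ is complete. The fraction of free windows is at most one. So with probability at least $\kappa^{6D}/2$, the word is complete and this fraction is at least $\kappa^{6D}/2$. In that case there are $r\ge cN$ free windows.

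Condition on the locations of the free windows and on all tokens outside them. Then $X(W_{1:2n_1})$ is a fixed vector plus $\xi V$, where $\xi\sim\mathrm{Bin}(r,\vartheta)$. The parameter $\vartheta\in(0,1)$ ranges over a finite set determined by $k,D,q$.

By Stirling's formula, an integer $j$ within $cr$ of $\vartheta r$ has probability at least $cr^{-1/2}e^{-C(j-\vartheta r)^2/r}$. Summing over $\lceil\sqrt r\rceil$ consecutive integers gives, for large $N$ and $0\le\tau\le cN$,

$$\min\{\mathbb P(\xi\ge\vartheta r+\tau),\ \mathbb P(\xi\le\vartheta r-\tau)\}\ge c\,e^{-C\tau^2/N}.$$

Take $\tau=c'\rho(N,\epsilon)$, with $c'\le1$ small enough that this bound applies and is at least $c\sqrt\epsilon$.

Suppose that $\|V\|>K\delta/\tau$. By (11), the passing values of $\xi$ lie in an interval of length less than $2\tau$, which misses one of the two tails. Then $W_{1:2n_1}$ fails with probability at least $c\sqrt\epsilon$. This contradicts (12) when $\epsilon_1$ is small. Hence

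$$\|S_{t,\mathbf c}-S_{1,0}\|\le K\delta/\tau\qquad\text{for all }t,\mathbf c.\tag{13}$$

It remains to bound $S_{1,0}$. By (1) and (12), there are passing words $p_i$ of length $2n_i$. Equation (11) gives $\|X(p_2)-X(p_1)\|\le2K\delta$, and (13) gives $\|X(p_i)-n_iS_{1,0}\|\le n_iK\delta/\tau$. Since $n_2-n_1\ge N/10$,

$$\frac N{10}\|S_{1,0}\|\le2K\delta+\frac{NK\delta}{\tau}.$$

Together with (13) and $\tau\le N$, this proves (a).

**Lower bound.** Encode a stack by its indicator vector in $\{0,1\}^{[k]\times[D]}$. Fix a Lipschitz map $\Psi$ from $\mathbb R^{kD}$ to the probability simplex that sends each such vector to the correct next-token distribution. Let $L_0\ge1$ bound its Lipschitz constant. Put

$$\gamma_0=2L_0\sqrt D,\qquad R=\frac\gamma{2L_0},\qquad\tau=\min\big\{N,\sqrt{2N\log(4/\epsilon)}\big\},\qquad\eta=\frac R\tau .$$

Then $R\ge\sqrt D$, $\eta\le1$ and $\tau\le C\rho(N,\epsilon)$.

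Choose the outputs of a minimal first layer, together with further vectors $b_{t,d}$ and $b_*$, to be orthonormal in $\mathbf 1^\perp$. Use uniform attention and the values

$$h_{t,d}\mapsto b_{t,d}+\eta\chi_tb_*,\qquad h_{\bar t,d-1}\mapsto-b_{t,d},\qquad h(\emptyset)\mapsto0,$$

where $\chi_1=1$, $\chi_2=-1$ and all other $\chi_t$ are zero. For a prefix with stack $j_1,\dots,j_d$,

$$A(w)=\sum_{i\le d}b_{j_i,i}+\eta Z(w)\,b_*,$$

where $Z(w)$ is the sum of $\chi_t$ over all open brackets of $w$. The map

$$g_2(x)=\Psi\Big(\big(\mathrm{clip}(2R\langle b_{t,d},x\rangle)\big)_{t,d}\Big)$$

is $\gamma$-Lipschitz.

If $|Z(w)|\le\tau$, then $\|A(w)\|\le\sqrt{D+R^2}\le2R$. The clips then recover the stack, and the prediction is exact. At each position below $N$, the event $|Z|>\tau$ has probability at most $\epsilon/2$. This is trivial if $\tau=N$, and otherwise follows from Hoeffding's inequality given the depths. The squared error never exceeds $2$, so $\mathcal E_N\le\epsilon$.

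Finally, every test has $0<\delta\le\sqrt{2D}+2D$, while $\|S_{1,0}(y)\|=\eta\ge c\gamma/\rho(N,\epsilon)$. This proves (b). ∎
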